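# When U-processes meet MoM: Optimal uniform estimation under heavy tails and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking, clustering and metric learning minimize the mean of a kernel of several observations, and their theory rests on uniform deviation bounds for $U$-statistics. These bounds fail on heavy-tailed or corrupted data. Joly and Lugosi (2016) repaired them for finitely many kernels by a Median-of-Means (MoM) construction, and asked for a theory covering infinite classes. We give one, for arbitrary classes of kernels of any order. A new estimator, the box median, satisfies the deviation inequality of a Gaussian chaos process uniformly over the class, with no boundedness assumption. The inequality contains mixed terms that have no counterpart for ordinary means, and we prove that no estimator can avoid them. We also bound the process of classical medians of $U$-statistics, and show that it can be worse by a power of the number of blocks. For pairwise kernels, the optimal bound is attained in polynomial time. Fast rates for learning over VC classes follow under a finite second moment.

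## 1 Introduction

Many learning problems score a hypothesis on pairs or tuples of observations. The empirical risk is then a $U$-statistic, and generalization is governed by the supremum of a $U$-process (Nolan and Pollard, 1987; Arcones and Giné, 1993a). The degenerate components of this process are much smaller than its linear part, which explains the fast rates known in ranking and clustering (Clémençon et al., 2008; Clémençon, 2014). The exponential inequalities behind these results need bounded or light-tailed kernels (Giné et al., 2000; Adamczak, 2006), and do not allow for outliers.

For ordinary means, the remedy is well understood. Over any class of functions, the error of MoM is at most the expected supremum of the empirical process plus the Gaussian deviation of the worst single function (Lugosi and Mendelson, 2019; Minsker, 2018). Trimmed means also achieve the right dependence on the number of outliers (Oliveira and Resende, 2023).

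Joly and Lugosi (2016) introduced medians of $U$-statistics and obtained the degenerate rates for one kernel, hence for finite classes. In their Section 3 they pose the challenge of controlling processes of such estimators in the manner of Arcones and Giné, without union bounds. Later work treats randomized and incomplete blocks (Laforgue et al., 2019; Hieu and Ledent, 2026), matrix-valued kernels (Minsker and Wei, 2020), and bounded losses with outliers (Laforgue et al., 2021). To our knowledge, the existing robust bounds for infinite classes are all of first order, and gain nothing from degeneracy.

This paper answers the challenge with three contributions.

- We define an estimator whose uniform error, over any class of kernels, obeys the Gaussian chaos inequality under heavy tails and adversarial contamination.
- We prove that every term of this inequality is necessary. In particular, the direct analogue of the Lugosi–Mendelson theorem is false for every estimator. We also give a uniform bound for the Joly–Lugosi estimator and show that this estimator is suboptimal.
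- We give a polynomial-time algorithm for pairwise kernels, and extend the learning rates of Joly and Lugosi from finite classes to VC classes.

## 2 Background and preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mu h=\int h\,d\mu$. The conjugate exponent of $p\in(1,\infty]$ is $p'$, and $\kappa=\min(1/2,1/p')$. The constants $c_m,C_m>0$ depend only on $m$. Spaces are standard Borel and classes are countable.

### 2.1 U-processes

For $j\in[m]$, let $X^j_1,\dots,X^j_n$ be i.i.d. with law $P_j$ and empirical measure $\hat P_j$. The $m$ samples are independent. Let $P=\bigotimes_jP_j$, let $\mathcal H$ be a class of $P$-integrable kernels, and put
$$U_nh=\Big(\bigotimes_j\hat P_j\Big)h,\qquad \bar h=h-Ph .$$
The goal is to estimate $Ph$ for all $h\in\mathcal H$ at once. The one-sample problem is covered by cutting the sample into $m$ parts.

Viewing $P_j$ as integration in the $j$-th variable, the Hoeffding projections are $\pi_Ah=\prod_{j\in A}(\mathrm{Id}-P_j)\prod_{j\notin A}P_j\,h$. A kernel has *rank at least $q$* if $\pi_Ah=0$ whenever $0<|A|<q$.

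For a bounded function $\psi$, let $P_j^\psi$ be the signed measure with density $\psi-P_j\psi$ with respect to $P_j$. Given sets $\Phi=(\Phi_1,\dots,\Phi_m)$ of bounded functions and $I\subseteq[m]$, define
$$W_I(\Phi)=\mathbb E\sup_{h\in\mathcal H}\ \sup_{\psi_i\in\Phi_i}\Big|\Big(\bigotimes_{i\in I}P_i^{\psi_i}\otimes\bigotimes_{j\notin I}\hat P_j\Big)\bar h\Big| .$$
We write $W_{I,p}$ when each $\Phi_j$ consists of the bounded functions in the unit ball of $L^{p'}(P_j)$.

In all cases $W_\emptyset=\mathbb E\sup_h|U_nh-Ph|$. For $m=2$,
$$W_{\{1\},2}=\mathbb E\sup_h\ \operatorname{sd}_{x\sim P_1}\Big(\frac1n\sum_ih(x,X^2_i)\Big),\qquad W_{\{1,2\},2}=\sup_h\|\pi_{\{1,2\}}h\|_{L^2\to L^2}.$$
We call the terms with $\emptyset\ne I\ne[m]$ *mixed*.

For standard Gaussian data and multilinear kernels, the $L^t$ norm of $\sup_h|U_nh|$, for $t\ge2$, is of order
$$\sum_{I\subseteq[m]}(t/n)^{|I|/2}\,W_{I,2}\tag{1}$$
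(Borell, 1984; Arcones and Giné, 1993b). This is our benchmark at confidence $1-e^{-t}$.

### 2.2 Medians of U-statistics

Split $[n]$ into $K$ blocks $\mathcal B_1,\dots,\mathcal B_K$ of size $B=n/K$. We assume throughout that $K$ divides $n$, discarding observations if needed. For $\mathbf k\in[K]^m$, let $H_{\mathbf k}(h)$ be the average of $h(X^1_{i_1},\dots,X^m_{i_m})$ over $\mathcal B_{k_1}\times\dots\times\mathcal B_{k_m}$. In its multi-sample form, the Joly–Lugosi estimator is
$$\mathrm{MoU}(h)=\operatorname{med}\{H_{\mathbf k}(h):\mathbf k\in[K]^m\}.$$

## 3 When U-processes meet MoM

We work in the strong contamination model.

**Assumption 1.** An adversary inspects all the data and replaces at most $n_{\mathcal O}$ observations of each sample by arbitrary points.

Estimators are computed on the corrupted data. Complexities such as $W_I$ refer to the clean data.

### 3.1 The box median

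The median treats the array $(H_{\mathbf k})$ as an unordered list, so it loses the cancellations between entries. We keep them by removing whole slices of the array and averaging what remains.

**Definition 2.** Fix $K$ and an integer $0\le s\le n/8$. A subset of $[n]$ is *admissible* if it is obtained by deleting at most $K/8$ blocks and at most $s$ further indices. A *box* is a product of $m$ admissible sets. Let $U_Ah$ be the average of $h$ over the tuples of observations indexed by $A\subseteq[n]^m$. The *box median* is
$$\hat\theta(h)=\min_{S\text{ box}}\ \max_{T\text{ box}}\ U_{S\cap T}\,h .$$

Every side of $S\cap T$ has at least $n/2$ elements. The estimator is computed kernel by kernel, and uses no knowledge of the class, the moments or the rank. For $m=1$ and $s=0$ it is a trimmed mean of block means. It is related to the notion of resilience of Steinhardt et al. (2018).

### 3.2 Theoretical guarantees

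Let $\Phi^\star_j$ be the set of functions $\psi$ with $|\psi|\le1$ that satisfy $P_j\psi^2\le K/n$ or $P_j|\psi|\le s/n$. Put
$$\Psi(\mathcal H)=\sum_{I\subseteq[m]}W_I(\Phi^\star).$$

**Theorem 3.** *Under Assumption 1, let $K\ge256\,m\log(2/\delta)$ and $s\ge n_{\mathcal O}$. For every class $\mathcal H$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|\hat\theta(h)-Ph|\le2\cdot34^m\,\Psi(\mathcal H).$$
*Moreover, for every $p\in(1,\infty]$,*
$$\Psi(\mathcal H)\le\sum_{I\subseteq[m]}\rho_p^{|I|}\,W_{I,p},\qquad\rho_p=\max\big\{(K/n)^{\kappa},\,(s/n)^{1/p'}\big\}.\tag{2}$$

With $p=2$, this is the Gaussian benchmark (1) at $t\asymp\log(2/\delta)+n_{\mathcal O}$. The tail inequalities for the $U$-process itself contain further terms involving maxima of the kernels, and none of these appears here. For $m=1$ we recover the bounds of Lugosi and Mendelson (2019) and Oliveira and Resende (2023), up to constants.

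The proof bounds, in expectation, the largest sum of $\bar h$ over a sub-array. It proceeds one sample at a time, as in Giné et al. (2000) and Adamczak (2006). The resulting property is inherited by sub-arrays, so isoperimetry on the blocks raises its probability from $1/2$ to $1-\delta$. Cherapanamjeri and Lee (2024) give a related passage from robustness to high confidence.

The benchmark (1) describes one particular statistic, and a better estimator might avoid its mixed terms. The next result rules this out.

**Theorem 4.** *Let $p\in(1,\infty)$ and $1\le t\le n/2$. Let $(w_I)_{I\subseteq[m]}$ be positive numbers with $w_{I\cup\{j\}}\le n^{\kappa}w_I$ for all $j\notin I$. There is a class $\mathcal H$ such that, for every estimator $\tilde\theta$, some $P$ with $W_{I,p}\le w_I$ for all $I$ satisfies*
$$\sup_{h\in\mathcal H}|\tilde\theta(h)-Ph|\ \ge\ 4^{-m-1}\sum_{I\subseteq[m]}(t/n)^{|I|/p'}\,w_I$$
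*with probability at least $\frac12e^{-2mt}$, on clean data. If $n_{\mathcal O}\ge2mt$, the same statement holds with probability at least $1/4$ for a suitable adversary.*

For $p=2$, the condition on $(w_I)$ holds up to a constant for every Gaussian chaos process. Suppose that $p\le2$, $\delta<1/4$ and $C_m\le\log(1/\delta)+n_{\mathcal O}\le c_mn$. Theorems 3 and 4 then show that the minimax error over problems with such a profile $(w_I)$ is of order
$$\sum_I\Big(\frac{\log(1/\delta)+n_{\mathcal O}}n\Big)^{|I|(1-1/p)}w_I .$$
The dependence on $n_{\mathcal O}$ is optimal for every finite $p$.

The construction also separates $m\ge2$ from $m=1$. It produces classes with arbitrarily small $\sup_h\operatorname{Var}(h)$ on which every estimator errs by $\frac14t^{(m-1)/2}W_\emptyset$ with probability at least $\frac12e^{-2mt}$. Hence **no estimator has a guarantee of the form** $C_mW_\emptyset+C(n,\delta)\sup_h\operatorname{sd}(h)$ when $m\ge2$.

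We now return to the original estimator. With i.i.d. signs $\varepsilon_k$, and $k$ in the $j$-th position, put
$$\omega=\sup_h\mathbb E|H_{1,\dots,1}(\bar h)|,\qquad R_j=\mathbb E\sup_h\Big|\frac1K\sum_{k=1}^K\varepsilon_kH_{1,\dots,k,\dots,1}(\bar h)\Big| .$$

**Proposition 5.** *(i) Under Assumption 1, if $K\ge\max\{32m\log(1/\delta),\,8mn_{\mathcal O}\}$, then with probability at least $1-\delta$,*
$$\sup_h|\mathrm{MoU}(h)-Ph|\le8\omega+16\sum_jR_j .$$

*(ii) For every $n$ there are a law $P$ and a class of kernels bounded by $1$ such that, for all $K$ and $s$, $\Psi(\mathcal H)\le2^mn^{-m/2}$, while on clean data, with probability at least $1/2$,*
$$\sup_h|\mathrm{MoU}(h)-Ph|\ge c_mK^{(m-1)/2}n^{-m/2}.$$

The term $\omega$ is the single-kernel error bounded by Joly and Lugosi. The term $R_j$ is a complexity in which only one variable sees its whole sample. The example in (ii) attains the bound in (i), and there the box median is better by a factor of order $K^{(m-1)/2}$.

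## 4 Uniform estimators in learning

### 4.1 A polynomial-time algorithm for pairwise kernels

For $s=0$, Definition 2 involves at most $4^{mK}$ pairs of boxes. When $m=2$, this search can be replaced by a weighted form of the spectral filter that Acharya et al. (2022) used for random graphs. Squares and square roots of vectors are entrywise.

**Algorithm 1.** *Input:* the $K\times K$ matrix $H=(H_{k,l}(h))$. Set $a=b=(1,\dots,1)$. While $\|a\|_1+\|b\|_1\ge3K/2$:

1. Put $\vartheta=a^\top Hb/(\|a\|_1\|b\|_1)$ and $M_{kl}=\sqrt{a_kb_l}\,(H_{kl}-\vartheta)$.
2. Compute $\lambda=\|M\|_{\rm op}$ and unit vectors $x,y$ with $x^\top My=\lambda$. Record $(\vartheta,\lambda)$, and stop if $\lambda=0$.
3. Replace $(a,b)$ by $(a-cx^2,\,b-cy^2)$, with the largest $c$ that keeps all entries nonnegative.

*Output:* the recorded $\vartheta$ with the smallest $\lambda$, denoted $\check\theta(h)$.

Each update sets a new weight to zero, so there are at most $K$ passes.

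**Proposition 6.** *There is a universal constant $C$ such that the following holds under Assumption 1. If $m=2$ and $K\ge C(\log(2/\delta)+n_{\mathcal O})$, then $\sup_h|\check\theta(h)-Ph|\le C\,\Psi(\mathcal H)$ with probability at least $1-\delta$, where $\Psi$ is defined with $s=0$.*

### 4.2 Classes of VC type

Say that $\mathcal H$ is of *VC type*, with envelope $F$ and exponent $v\ge1$, if $|h|\le F$ for all $h$ and the following holds. For every measure $Q$ with $QF<\infty$ and every $\zeta\in(0,1]$, the class contains a $\zeta\,QF$-net for $L^1(Q)$ of size at most $(e/\zeta)^v$. Let $\sigma(h)=\max_j\|\pi_{\{j\}}h\|_2$.

**Corollary 7.** *Let $\mathcal H$ be of VC type with $v\le n$. Under Assumption 1, each statement holds with probability at least $1-\delta$.*

*(i) Take $K,s$ as in Theorem 3 and $p\in(1,2]$. If all kernels have rank at least $q\ge1$, then*
$$\sup_h|\hat\theta(h)-Ph|\le C_m\|F\|_p\Big(\frac{v+K+s}{n}\Big)^{q(1-1/p)}.$$

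*(ii) Take $s=0$ and $K\ge C_m(v\log(en)+\log(2/\delta)+n_{\mathcal O})$. Then, for all $h\in\mathcal H$,*
$$|\hat\theta(h)-Ph|\le C_m\Big(\sigma(h)\sqrt{K/n}+\|F\|_2\,K/n\Big).$$

Part (i) extends Theorems 1 and 3 of Joly and Lugosi (2016) to infinite classes. Complexity, confidence and outliers enter additively, with no logarithmic loss.

### 4.3 Application to risk minimization

Let $\mathcal L$ be a class of loss kernels, let $\ell^*$ minimize $P\ell$ over it, and put $\mathcal E(\ell)=P\ell-P\ell^*$. Following the minmax principle of Lecué and Lerasle (2020), choose
$$\hat\ell\in\arg\min_{\ell\in\mathcal L}\ \sup_{\ell'\in\mathcal L}\hat\theta(\ell-\ell').$$
An approximate minimizer adds twice its optimization error to the bounds below.

**Corollary 8.** *Under Assumption 1, each statement holds with probability at least $1-\delta$.*

*(i) Take $K,s$ as in Theorem 3. Let $r>0$ and $\mathcal H_r=\{\pm r(\ell-\ell^*)/(r+\mathcal E(\ell)):\ell\in\mathcal L\}$. If $4\cdot34^m\,\Psi(\mathcal H_r)\le r$, then $\mathcal E(\hat\ell)\le2r$.*

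*(ii) Let $\mathcal L$ be of VC type, and take $K,s$ as in Corollary 7(ii). If $\sigma^2(\ell-\ell^*)\le c_0\,\mathcal E(\ell)^\alpha$ for all $\ell$ and some $\alpha\in[0,1]$, then*
$$\mathcal E(\hat\ell)\le C_m\Big((c_0K/n)^{1/(2-\alpha)}+\|F\|_2\,K/n\Big).$$

In clustering, $\ell(x,x')$ is a dissimilarity $D(x,x')$ times the indicator that $x$ and $x'$ share a cell. If these indicators have VC dimension $V$, the class is of VC type with $F=D$ and $v=O(V)$. Part (ii) then gives the rate
$$\Big(\frac{V\log n+\log(1/\delta)+n_{\mathcal O}}n\Big)^{1/(2-\alpha)},$$
with $\mathbb ED^2<\infty$ as the only tail assumption. The earlier fast rates required either bounded $D$ (Clémençon, 2014) or finitely many partitions (Joly and Lugosi, 2016).

## 5 Conclusion and perspectives

The Gaussian chaos inequality can be attained uniformly over any class of kernels, despite heavy tails and outliers, and none of its terms can be removed. This optimality is minimax over problems with a given profile. It does not exclude better rates for a particular class and law. We have not optimized the dependence on $m$, and we do not know an algorithm polynomial in $K$ for $m\ge3$.

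## A Technical proofs

We use two classical facts. First, let $Y_1,\dots,Y_N$ be independent centered processes and let $\chi$ be $1$-Lipschitz. Symmetrization, contraction and desymmetrization (Ledoux and Talagrand, 1991, Chapters 4 and 6) give
$$\mathbb E\sup_f\sum_k\chi(Y_k(f))\le\sup_f\sum_k\mathbb E\chi(Y_k(f))+4\,\mathbb E\sup_f\Big|\sum_kY_k(f)\Big|.\tag{3}$$
Second, let $G$ have probability at least $1/2$ in a product of $N$ probability spaces. Its Hamming distance satisfies (Talagrand, 1995, Section 2.1)
$$\mathbb P\{d_H(\cdot,G)\ge u\}\le2e^{-u^2/N}.\tag{4}$$

We begin with a deterministic property of the estimator.

**Lemma 9.** *If a box $S^*$ satisfies $|U_{S^*\cap T}h-Ph|\le r$ for every box $T$, then $|\hat\theta(h)-Ph|\le r$.*

*Proof.* Taking $S=S^*$ gives $\hat\theta(h)\le Ph+r$. For any $S$, taking $T=S^*$ gives $\max_TU_{S\cap T}h\ge Ph-r$. ∎

### A.1 Proof of Theorem 3

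Let $\mathcal A$ be the family of subsets of $[n]$ obtained by deleting any number of blocks and at most $2s$ further indices. It contains every intersection of two admissible sets. For the clean data, put $\hat P_j^A=\frac1n\sum_{i\in A}\delta_{X_i^j}$. The first lemma concerns one sample, whose index we drop.

**Lemma 10.** *For a class of integrable functions $f$, let $a=\mathbb E\sup_f|\hat Pf|$ and $b=\sup_f\sup_{\psi\in\Phi^\star}|P^\psi f|$. Then*
$$\mathbb E\sup_f\max_{A\in\mathcal A}|\hat P^Af|\le17a+6b .$$

*Proof.* We may assume $a,b<\infty$. Jensen's inequality gives $\sup_f|Pf|\le a$, so $\mathbb E\sup_f|\hat P\bar f|\le2a$. Note that $P^\psi f=P(\psi\bar f)$. If $b=0$, every $f$ is almost surely constant and the claim is clear, so let $b>0$. With $Z_k=\sum_{i\in\mathcal B_k}\bar f(X_i)$,
$$|\hat P^Af|\le a+\frac1n\sum_k|Z_k|+\frac1n\max_{|O|\le2s}\sum_{i\in O}|\bar f(X_i)| .\tag{5}$$

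*The block term.* Put $\tau=Bb$, and let $\psi$ be $\bar f/\tau$ clipped to $[-1,1]$. Then $\tau\psi^2\le\psi\bar f$.

Suppose that $\|\psi\|_2>B^{-1/2}$. Then $\psi/(\sqrt B\|\psi\|_2)\in\Phi^\star$, so $\tau\|\psi\|_2^2\le b\sqrt B\|\psi\|_2$. This says $\|\psi\|_2\le B^{-1/2}$, a contradiction.

Thus $\|\psi\|_2\le B^{-1/2}$ and $\psi\in\Phi^\star$. The remainder $g=\bar f-\tau\psi$ satisfies $|g|\le\psi\bar f$, so $\|g\|_1\le b$. Centering the two parts gives
$$\mathbb E|Z_k|\le\tau\sqrt B\,\|\psi\|_2+2B\|g\|_1\le3Bb .$$
By (3), the second term of (5) has expected supremum at most $3b+8a$.

*The last term.* It vanishes if $s=0$. Otherwise put $\tau=bn/s$ and $\psi=\operatorname{sign}(\bar f)\mathbf 1\{|\bar f|>\tau\}$. If $\|\psi\|_1>s/n$, then $\psi'=s\psi/(n\|\psi\|_1)$ lies in $\Phi^\star$ and $P(\psi'\bar f)>b$, which is impossible. So $\psi\in\Phi^\star$, and $P(|\bar f|-\tau)_+\le b$.

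The last term of (5) is at most $2b+\frac1n\sum_i(|\bar f(X_i)|-\tau)_+$. By (3), its expected supremum is at most $3b+8a$. ∎

**Lemma 11.** *Let $u>0$. With probability at least $1-2e^{-u^2/(mK)}$, one can mark at most $u$ of the $mK$ data blocks so that*
$$\Big|\Big(\bigotimes_j\hat P_j^{A_j}\Big)\bar h\Big|\le2\cdot17^m\,\Psi(\mathcal H)$$
*for all $h\in\mathcal H$ and all $A_1,\dots,A_m\in\mathcal A$ that avoid the marked blocks of their respective samples.*

*Proof.* For disjoint $I,J\subseteq[m]$, let
$$M(I,J)=\mathbb E\sup\Big|\Big(\bigotimes_{i\in I}P_i^{\psi_i}\otimes\bigotimes_{j\in J}\hat P_j^{A_j}\otimes\bigotimes_{l\notin I\cup J}\hat P_l\Big)\bar h\Big| ,$$
where the supremum is over $h\in\mathcal H$, $\psi_i\in\Phi_i^\star$ and $A_j\in\mathcal A$.

Fix $j\notin I\cup J$ and condition on all samples except the $j$-th. Integrating the other variables of $\bar h$ against the measures above yields a class of functions of $x_j$ that does not depend on sample $j$. Lemma 10 applied to this class gives
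$$M(I,J\cup\{j\})\le17\,M(I,J)+6\,M(I\cup\{j\},J).$$
Since $M(I,\emptyset)=W_I(\Phi^\star)$, induction yields $M(\emptyset,[m])\le17^m\Psi$.

Let $G$ be the set of datasets on which the inequality of the lemma holds for all $h$ and all $A_1,\dots,A_m\in\mathcal A$. By Markov's inequality, $\mathbb P(G)\ge1/2$. Apply (4), with the $mK$ blocks as coordinates. With the stated probability, the clean data agree with some dataset of $G$ outside at most $u$ blocks. Mark these blocks. Sums that avoid them take the same value on both datasets. ∎

To prove the theorem, apply Lemma 11 with $u=K/16$. Form $S^*$ by deleting the marked blocks and the corrupted indices from each sample. This is a box. For every box $T$, the sides of $S^*\cap T$ belong to $\mathcal A$, have at least $n/2$ elements, and index only clean, unmarked observations. Hence
$$|U_{S^*\cap T}h-Ph|\le2^m\cdot2\cdot17^m\,\Psi\qquad\text{for all }h\in\mathcal H,$$
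and Lemma 9 concludes. Finally, every $\psi\in\Phi_j^\star$ satisfies $\|\psi\|_{p'}\le\rho_p$, which gives (2). ∎

### A.2 Proof of Theorem 4

Put $\gamma=t/n$. Choose $I$ maximizing $\gamma^{|I|/p'}w_I$, and let $L=2^{-m}\gamma^{|I|/p'}w_I$. It suffices to force an error of $L/4$.

*The laws.* They are indexed by $\nu\in\mathbb R^d$. For $i\in I$, the observation $x_i=(\xi_i,\nu_i)$ takes the common value $(1,0)$ with probability $1-\gamma$, and the rare value $(1-1/\gamma,\nu)$ otherwise. Thus $\mathbb E\xi_i=0$.

If $I\ne[m]$, fix $j_0\notin I$ and let $y=x_{j_0}\sim\mathcal N(\nu,(n/d)\,\mathrm{Id})$. Any remaining variables are constant. If $I=[m]$, take $d=1$, $\nu\in\{-1,1\}$ and $y\equiv0$.

*The kernels.* Let $\Xi=\prod_{i\in I}\xi_i$. Let $\nu_*$ be $\nu_i$ for the first $i\in I$ with $\xi_i\neq1$, and $0$ if there is none. For $z$ in a countable dense subset of the unit ball, put
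$$h_z(x)=L\,\langle z,\ \Xi y+(1-\Xi)\nu_*\rangle .$$
This class does not depend on $\nu$. Almost surely $h_z=L\langle z,\nu\rangle+L\,\Xi\langle z,y-\nu\rangle$, and therefore $Ph_z=L\langle z,\nu\rangle$.

*The profile.* We have $\|\xi_i\|_p\le2\gamma^{-1/p'}$. The sample means $\hat\xi_i$ and $\hat y$ satisfy
$$\mathbb E|\hat\xi_i|\le t^{-1/2}\le n^{-\kappa}\gamma^{-1/p'},\qquad\mathbb E\|\hat y-\nu\|\le1 .$$
Since $\bar h_z$ is a product, for $J\subseteq I$ we get
$$W_{J,p}\le L\,(2\gamma^{-1/p'})^{|J|}\,(n^{-\kappa}\gamma^{-1/p'})^{|I|-|J|}\le n^{-\kappa(|I|-|J|)}w_I\le w_J .$$
If $J\setminus I=\{j_0\}$, the factor contributed by $y$ is $\sup_z\|\langle z,y-\nu\rangle\|_p=O(d^{-1/2})$. So $W_{J,p}\le w_J$ for large $d$, uniformly in $\nu$. Every other $J$ contains a variable on which $\bar h_z$ does not depend, so $W_{J,p}=0$.

*The error.* With probability $(1-\gamma)^{|I|n}\ge e^{-2mt}$, no rare value is drawn. If $n_{\mathcal O}\ge2mt$, Markov's inequality shows that with probability at least $1/2$ the adversary can replace all rare values by common ones. Both events are independent of the sample of $y$, and their probabilities do not depend on $\nu$. On either event, that sample carries all the information about $\nu$.

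If $I=[m]$, there is no information. For a uniform sign $\nu$, the error is at least $L$ with conditional probability at least $1/2$.

Otherwise draw $\nu\sim\mathcal N(0,\mathrm{Id}/d)$. The posterior is Gaussian with covariance $\mathrm{Id}/(2d)$. The values of $\nu$ for which a given output has error below $L/4$ lie in a ball of radius $1/2$. By Anderson's and Chebyshev's inequalities, this ball has posterior mass at most $\mathbb P\{\chi^2_d\le d/2\}\le1/2$ when $d\ge16$.

In both cases, some fixed $\nu$ achieves the averaged probability. ∎

For the claim following the theorem, run the construction with $|I|=m-1$. Then $W_\emptyset\le Lt^{-(m-1)/2}$, and $\sup_z\operatorname{Var}(h_z)\to0$ as $d\to\infty$.

### A.3 Proof of Proposition 5

(i) Work first with clean data. Let $\mathbb E_j$ integrate sample $j$, let $\mathbb E_{\le j}$ integrate samples $1,\dots,j$, and set
$$A_j=\mathbb E\sup_hK^{-m}\sum_{\mathbf k}\mathbb E_{\le j}|H_{\mathbf k}(\bar h)| .$$
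Then $A_m=\omega$. To compare $A_{j-1}$ with $A_j$, use Jensen's inequality to move $\mathbb E_{\le j-1}$ and the average over the indices other than $k_j$ outside the supremum. This gives
$$A_{j-1}\le A_j+\mathbb E\sup_h\frac1K\sum_k\Big(|H_{1,\dots,k,\dots,1}(\bar h)|-\mathbb E_j|H_{1,\dots,k,\dots,1}(\bar h)|\Big)\le A_j+2R_j .$$
The last step is symmetrization and contraction, conditionally on the other samples. Hence $A_0\le r/8$, where $r=8\omega+16\sum_jR_j$.

Let $N$ be the supremum over $h$ of the fraction of indices $\mathbf k$ with $|H_{\mathbf k}(\bar h)|>r$. Then $\mathbb EN\le1/8$, and changing one block changes $N$ by at most $1/K$. McDiarmid's inequality gives $N\le1/4$ with probability at least $1-e^{-K/(32m)}$. The outliers add at most $mn_{\mathcal O}/K\le1/8$. So for every $h$, more than half of the entries lie within $r$ of $Ph$.

(ii) Let each $P_j$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, with $d\ge mn^2$. Let $\mathcal H$ be a countable dense subset of the multilinear forms satisfying $|h(x_1,\dots,x_m)|\le\prod_j\|x_j\|$. The covariance of $P_j$ is $\mathrm{Id}/d$, so $W_{I,2}\le d^{-|I|/2}n^{-(m-|I|)/2}$. By (2), $\Psi\le2^mn^{-m/2}$.

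Draw an array $M\in\mathbb R^{[K]^m}$ with i.i.d. centered entries, equal to $1$ with probability $3/4$ and to $-3$ otherwise. With probability at least $1/2$, more than half of its entries equal $1$. Hoeffding's inequality and a union bound over $1/(2m)$-nets of the sphere show that, with probability above $1/2$, its norm as a multilinear form is at most $C_m\sqrt K$. Fix an array with both properties.

With probability at least $1/2$, no coordinate axis occurs twice within a sample. For each $j$, the vectors $z_{j,k}=B^{-1/2}\sum_{i\in\mathcal B_k}X_i^j$ are then orthonormal. So
$$h(x)=\frac1{C_m\sqrt K}\sum_{\mathbf k}M_{\mathbf k}\prod_j\langle z_{j,k_j},x_j\rangle$$
lies in the closure of $\mathcal H$. It has $Ph=0$ and $H_{\mathbf k}(h)=M_{\mathbf k}/(C_m\sqrt K\,B^{m/2})$. Its median is therefore $K^{(m-1)/2}n^{-m/2}/C_m$, and the claim follows by continuity. In this example $\omega$ and $R_j$ are at most $K^{(m-1)/2}n^{-m/2}$, so (i) is attained. ∎

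### A.4 Proof of Proposition 6

We use Grothendieck's factorization theorem (Pisier, 2012), in the way of Le et al. (2017). For every real matrix $A$ there are probability vectors $\mu,\nu$ such that
$$|x^\top Ay|\le2\|A\|_{\infty\to1}\|x\|_{L^2(\mu)}\|y\|_{L^2(\nu)}\qquad\text{for all }x,y.$$

Apply Lemma 11 with $u=K/2048$, and take $C$ large enough that $2n_{\mathcal O}\le u$. Fix $h$. Delete the marked and the corrupted rows and columns from $(H_{kl}-Ph)$. Every submatrix of the remaining matrix $A$ has sum at most $2\cdot17^2K^2\Psi$ in absolute value, so $\|A\|_{\infty\to1}\le8\cdot17^2K^2\Psi$.

Delete also the rows with $\mu_k>1/u$ and the columns with $\nu_l>1/u$. Call all deleted rows and columns *bad*. There are at most $4u=K/512$ of them. The good submatrix has operator norm at most $R=C'K\Psi$, with $C'$ universal. A subscript $g$ denotes restriction to good indices.

Consider any pass of the algorithm, so that $\|a\|_1,\|b\|_1\ge K/2$. Put
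$$e=\sqrt{a/\|a\|_1},\qquad f=\sqrt{b/\|b\|_1},\qquad z=(Ph-\vartheta)\sqrt{\|a\|_1\|b\|_1}.$$
The bad parts of $e$ and $f$ have norm at most $1/16$, and $e^\top Mf=0$. Hence $|e_g^\top M_gf_g|\le\lambda/8$. Also $M_g=N+z\,e_gf_g^\top$ with $\|N\|_{\rm op}\le R$, and $\|e_g\|^2\|f_g\|^2\ge1/2$. Therefore
$$|z|\le2R+\lambda/4,\qquad\|M_g\|_{\rm op}\le3R+\lambda/4 .\tag{6}$$

If $\lambda>12R$, then $\lambda=x^\top My\le\lambda/2+\lambda(\|x_{\rm bad}\|+\|y_{\rm bad}\|)$, so $\|x_{\rm bad}\|^2+\|y_{\rm bad}\|^2\ge1/8$. At least $1/16$ of the weight removed in that pass is then bad. Such passes remove total weight at most $16K/512<K/2$, so the algorithm reaches a pass with $\lambda\le12R$.

The output therefore comes from a pass with $\lambda\le12R$. By (6), $|\check\theta(h)-Ph|\le10R/K$. This holds for all $h$ on the event of Lemma 11. ∎

### A.5 Proof of Corollary 7

Let $\mathcal H_{\ge q}=\{\sum_{|A|\ge q}\pi_Ah:h\in\mathcal H\}$. We first show that, for $p\in(1,2]$,
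$$\Psi(\mathcal H_{\ge q})\le C_m\|F\|_p\big((v+K+s)/n\big)^{q/p'}.\tag{7}$$

In $W_{I,p}$, expand $\hat P_j=P_j+(\hat P_j-P_j)$ for $j\notin I$. Consider the term with the second summand on $J\subseteq I^c$ and the first elsewhere. It depends on the kernel only through $\pi_{I\cup J}$. It thus vanishes if $|I|+|J|<q$, and otherwise it can be evaluated on $h$ itself. By Hölder's and Jensen's inequalities, its expected supremum is at most
$$2^m\Big(\int\mathbb E\sup_h\Big|\Big(\bigotimes_{j\in J}(\hat P_j-P_j)\Big)h(\cdot,x)\Big|^p\,dP_{J^c}(x)\Big)^{1/p}.\tag{8}$$

We claim that (8) is at most $C_m\|F\|_p(v/n)^{k/p'}$, where $k=|J|$. This is clear for $k=0$. For $k\ge1$, fix $x$ and symmetrize in each of the $k$ samples. This replaces the process by $(2/n)^k$ times the Rademacher chaos $\sum_{\mathbf i\in[n]^k}\varepsilon^1_{i_1}\cdots\varepsilon^k_{i_k}h_{\mathbf i}$, where $h_{\mathbf i}$ and $F_{\mathbf i}$ denote values at the data.

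Condition on the data, and put $\Lambda=(\sum_{\mathbf i}F_{\mathbf i}^p)^{1/p}$ and $\tau=\Lambda v^{-k/p}$. The tuples with $F_{\mathbf i}>\tau$ contribute at most $\Lambda^p\tau^{1-p}=\Lambda v^{k/p'}$.

On the other tuples, $F$ has Euclidean norm $R\le\Lambda^{p/2}\tau^{1-p/2}$. Apply the VC-type property to the measure giving them weights $F_{\mathbf i}$. Since $|h-h'|^2\le2F|h-h'|$, the Euclidean covering numbers satisfy $\mathcal N(uR)\le(2e/u^2)^v$ for $u\le1$. The chaining bound for Rademacher chaos (de la Peña and Giné, 1999, Corollary 5.1.8) bounds the $L^2$ norm of the supremum by
$$C_k\int_0^R(1+\log\mathcal N(u))^{k/2}\,du\le C_k'\,v^{k/2}R\le C_k'\,\Lambda v^{k/p'}.$$
As $\int\mathbb E\Lambda^p\,dP_{J^c}=n^k\|F\|_p^p$, the claim follows. Summing over $I$ and $J$ in (2) proves (7).

(i) For kernels of rank at least $q$ we have $\Psi(\mathcal H)=\Psi(\mathcal H_{\ge q})$. Apply Theorem 3 and (7).

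(ii) The linear terms are handled by a covering argument of a standard kind (see Høgsgaard and Paudice, 2025). Assume $\|F\|_2>0$ and put $\eta=\|F\|_2/n$. Let $r(h)$ be the least positive multiple of $\eta$ that is at least $256\,\sigma(h)/\sqrt B$. It takes at most $256n$ values.

Fix $j$. Let $Y_k(h)$ be the mean of $\pi_{\{j\}}h$ over block $k$ of the clean sample $j$, and put $\chi_k(h)=\min\{1,|Y_k(h)|/r(h)\}$. Then $\mathbb E\chi_k(h)\le1/256$. For $Q=P+\hat P_j\otimes\bigotimes_{l\neq j}P_l$,
$$\frac1K\sum_k|Y_k(h)-Y_k(h')|\le Q|h-h'|,\qquad\mathbb E\,QF\le2\|F\|_2 .$$
Pair each element of a $\zeta\,QF$-net with each value of $r$. Symmetrization and the maximal inequality for finite classes give
$$\mathbb E\sup_h\frac1K\sum_k\chi_k(h)\le\frac1{256}+4\zeta n+2\sqrt{\frac{2\log(256n(e/\zeta)^v)}K}.$$
With $\zeta=1/(1024n)$, our condition on $K$ makes this at most $1/64$. By McDiarmid's inequality, with probability at least $1-\delta/2$, for all $j$ and $h$ at most $K/32$ blocks have $|Y_k(h)|\ge r(h)$.

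Apply Lemma 11 to $\mathcal H_{\ge2}$ with $u=K/16$. It fails with probability at most $\delta/2$. Given $h$, delete from each sample the marked blocks, the at most $K/32$ corrupted blocks, and the blocks with $|Y_k(h)|\ge r(h)$. This defines a box $S^*$.

Since $s=0$, the sides of $S^*\cap T$ are unions of blocks. The Hoeffding decomposition then yields
$$|U_{S^*\cap T}h-Ph|\le m\,r(h)+2\cdot34^m\,\Psi(\mathcal H_{\ge2})$$
for every box $T$. Lemma 9 and (7) with $p=q=2$ finish the proof. ∎

### A.6 Proof of Corollary 8

Suppose that, for all $\ell\in\mathcal L$ and both $g=\pm(\ell-\ell^*)$,
$$|\hat\theta(g)-Pg|\le(\mathcal E(\ell)+r)/2 .\tag{9}$$
Then $\sup_\ell\hat\theta(\ell^*-\ell)\le r/2$. By the definition of $\hat\ell$, we get $\hat\theta(\hat\ell-\ell^*)\le r/2$, and (9) gives $\mathcal E(\hat\ell)\le2r$.

In case (i), (9) follows from Theorem 3 applied to $\mathcal H_r$, because $\hat\theta$ is positively homogeneous.

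In case (ii), the class $\{\pm(\ell-\ell^*)\}$ is of VC type with envelope $2F$ and exponent $v+1$. Apply Corollary 7(ii) together with the inequality
$$C\sqrt{c_0\,\mathcal E^\alpha K/n}\le\tfrac12\mathcal E+\tfrac12\big(4C^2c_0K/n\big)^{1/(2-\alpha)} .$$
This gives (9) with $r=C_m\big((c_0K/n)^{1/(2-\alpha)}+\|F\|_2K/n\big)$. ∎
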